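\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Type}{\mathrm{Type}}
\newcommand{\El}{\mathrm{El}}
\newcommand{\Occ}{\mathrm{Occ}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\op}[1]{\mathbf{#1}}
\newcommand{\ab}[1]{\mathsf{#1}}
\newcommand{\ev}[1]{[\![#1]\!]}
\newcommand{\blank}{\text{\textunderscore}}

\title{Which computation rules can objective type theory afford?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Objective type theory has only propositional computation rules, and can be type checked in quadratic time. We ask which of these rules can be made definitional again. We work with its fully annotated syntax, with untyped conversion and without $\eta$-rules, and we keep the $\beta$-rule for functions propositional. We show that type checking remains quadratic if the rules for identity types, $\Sigma$-types and binary sums are all made definitional. If the rule for W-types is definitional and those for the natural numbers are not, type checking is PSPACE-complete. If those for the natural numbers are definitional, it is Ackermann-complete.
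\end{abstract}

\section{Introduction}

A proof in Martin-L\"of's type theory leaves some of its steps unwritten. An equation which follows from the computation rules is definitional, and may be used without leaving a trace in the proof term. This is a large part of what makes the theory pleasant to work in. It also means that whoever checks the proof has to reconstruct the missing steps, and this can be hopeless. As Statman \cite{statman} showed, already $\beta$-equality of simply typed $\lambda$-terms cannot be decided in elementary time.

One response, proposed by Geuvers and Wiedijk \cite{gw}, is to write all the steps down. Van den Berg and den Besten \cite{bb} do this in a particularly uniform way. Their \emph{objective type theory} has no definitional equality at all: each computation rule merely provides an element of an identity type. They prove that derivability of $\Gamma \vdash a \in \sigma$ can then be decided in quadratic time. The price is that every use of a computation rule becomes a transport in the proof term (see \cite{coquand} for a recent discussion). Even taking the first component of a pair, or inverting a reflexivity path, has to be accounted for.

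But Statman's theorem concerns a single computation rule, and gives no reason to abandon the others. Van den Berg and den Besten remark on the lack of an objective criterion for dividing equalities into definitional and propositional ones. Their theorem suggests such a criterion: an equality may be definitional if the checker can afford it. So we ask: \emph{which computation rules really had to go?}

To make this precise, consider the type formers $\Pi$, $\Sigma$, $+$, $\Id$, $\N$ and $\W$. For any set $S$ of these, let $\T_S$ be objective type theory with all six type formers, in which the computation rules of those in $S$ have been made definitional. Terms are fully annotated, as in \cite{bb}. Conversion is untyped, as in pure type systems, and applies everywhere, also under binders. There are no $\eta$-rules. We prove the following.

\begin{theorem}\label{main}
Consider the problem of deciding whether $\Gamma \vdash a \in \sigma$ is derivable in $\T_S$.
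\begin{enumerate}
\item If $S \subseteq \{\Sigma, +, \Id\}$, it can be solved in quadratic time. If moreover ${+} \in S$, it is \textup{P}-complete.
\item If $\W \in S$ and $\N, \Pi \notin S$, it is \textup{PSPACE}-complete.
\item If $\N \in S$ and $\Pi \notin S$, it is \textup{Ackermann}-complete.
\item If $\Pi \in S$, it is \textup{Tower}-hard.
\end{enumerate}
In particular, unless $\mathrm{P} = \mathrm{PSPACE}$, it can be solved in polynomial time precisely when $S \subseteq \{\Sigma, +, \Id\}$.
\end{theorem}

The reductions in the four items are logspace, polynomial-time, primitive recursive and elementary, respectively. The last item is just Statman's theorem, and we do not determine the exact complexity in that case. Our main results are the first two items.

The first says that the quadratic bound of \cite{bb} does not require weakening the identity type. We will see that it also survives adding a Tarski universe with definitional decoding, and an identity eliminator with a contextual parameter and a definitional computation rule. With this eliminator transport along reflexivity computes; it is the one from which Gambino and Garner \cite{gg} obtain their weak factorisation system. The argument in \cite{bb} does not extend to these theories, because it compares types as strings. Nor can one simply write out normal forms first, because these may be exponentially long.

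The second item is perhaps the least expected. Ordinarily W-types are the more general form of recursion, and with $\beta$- and $\eta$-rules one can even recover the natural numbers from them together with their computation rules \cite{hugunin}. In the objective setting they are far cheaper than the natural numbers. The reason is that a tree gives access to its subtrees only through a function, so that without $\beta$ the recursive calls never compute. One might conclude that the rule is harmless, but it is not. It leaves behind two copies of the recursion step, one instantiated and one generic, and we will use these as the two branches of a quantifier.

The closest earlier work on the algorithmic side is that of Condoluci, Accattoli and Sacerdoti Coen \cite{cas}, who compare shared $\lambda$-terms in linear time. Their work, like that of Accattoli and Dal Lago \cite{adl}, bounds the cost of conversion in terms of the size of the input \emph{and} the number of reduction steps. We use the same plan of evaluating with sharing and comparing the results, but we need bounds in terms of the size alone. That case distinctions and projections on known constructors are cheap is familiar from compilers \cite{aj}. A dependent type theory without automatic $\beta$-reduction, based instead on congruence closure, was designed by Sj\"oberg and Weirich \cite{sw}. Non-elementary lower bounds for dependent types with $\beta$ are due to Springintveld \cite{springintveld}. The logical effect of making computation rules definitional is studied by Bocquet \cite{bocquet} and Spadetto \cite{spadetto}. We are not aware of earlier work which determines their cost one rule at a time.

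The paper is organised as follows. Section 2 defines the theories $\T_S$ and reduces type checking to conversion. Section 3 gives an evaluation procedure for the theories without $\beta$ and derives the quadratic bound. Section 4 treats W-types, and Section 5 the natural numbers and functions. Section 6 lists some open questions. The typing rules can be found in the appendix.

\section{Between objective and intensional type theory}

In this section we introduce the theories $\T_S$ and show that the whole difficulty of type checking lies in conversion.

\subsection{The syntax}

Expressions are either types or terms. An expression is a variable, which is a term, or has the form
\[ e \equiv o([\vec x_1]e_1, \ldots, [\vec x_k]e_k), \]
where $o$ is one of the operators in the appendix and $[\vec x_i]$ binds the (possibly empty) list $\vec x_i$ in $e_i$. As in \cite{bb}, we write $\equiv$ for $\alpha$-equivalence. We write $A \to C$ for a non-dependent $\Pi$-type, and $f \cdot a$ for an application whose annotations are clear. The size $|e|$ is the number of symbols in $e$, annotations included. Time is measured on a random access machine with words of logarithmic length, a variable occupying one word.

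The judgements are $\vdash \Gamma\ \mathrm{Ctxt}$, $\Gamma \vdash \sigma \in \Type$ and $\Gamma \vdash a \in \sigma$, with the usual rules for contexts and variables. Each operator has exactly one typing rule. Each eliminator has a \emph{principal argument}, which is the term being eliminated.

\subsection{Definitional computation rules}

To the six type formers belong the following reduction rules. A blank stands for an arbitrary argument.
\[
\begin{array}{lrcl}
(\Pi) & \op{app}(\blank,\blank,\lambda(\blank,\blank,[x]t),a) & \to & t[a/x] \\
(\Sigma) & \op{split}(\blank,\blank,\blank,\op{pair}(\blank,\blank,a,b),[x,y]d) & \to & d[a,b/x,y] \\
(+) & \op{case}(\blank,\blank,\blank,\op{inl}(\blank,\blank,a),[x]d,\blank) & \to & d[a/x] \\
& \op{case}(\blank,\blank,\blank,\op{inr}(\blank,\blank,a),\blank,[x]d) & \to & d[a/x] \\
(\Id) & \op{idrec}(\blank,\blank,a,\blank,\op{refl}(\blank,\blank),[x]d) & \to & d[a/x] \\
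(\N) & \op{natrec}(\blank,0,c,\blank) & \to & c \\
& \op{natrec}([z]P,\op{succ}(a),c,[x,r]d) & \to & d[a,\op{natrec}([z]P,a,c,[x,r]d)/x,r] \\
(\W) & \op{wrec}(A,[x]B,[z]P,\op{sup}(\blank,\blank,a,f),[x,g,r]d) & \to & d[R/r][a,f/x,g]
\end{array}
\]
In the last rule $R$ is the usual function of recursive calls, in which $x$ and $g$ may occur free:
\begin{equation}\label{defR}
R :\equiv \lambda\big(B,\ [y]P[g \cdot y/z],\ [y]\op{wrec}(A,[x]B,[z]P,g \cdot y,[x,g,r]d)\big),
\end{equation}
where $g \cdot y$ is $\op{app}(B,[y']\W(A,[x]B),g,y)$.

Given $S$, let $\approx$ be the congruence on expressions generated by the rules belonging to members of $S$. The theory $\T_S$ consists of the rules in the appendix together with
\[
\frac{\Gamma \vdash a \in \sigma \qquad \Gamma \vdash \sigma' \in \Type \qquad \sigma \approx \sigma'}{\Gamma \vdash a \in \sigma'}.
\]
The propositional computation rules are present for every $S$. So $\T_\emptyset$ is the theory of \cite{bb}, extended with further type formers in the way suggested there.

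The reduction rules are left-linear and do not overlap. They therefore form an orthogonal combinatory reduction system, and such systems are confluent \cite{kor}. Since $\approx$ is closed under substitution, weakening and substitution are admissible in $\T_S$, by induction on derivations.

\subsection{From type checking to conversion}

Our algorithms will not carry out substitutions. They work with \emph{delayed substitutions} $e\langle \vec a/\vec x\rangle$. Such an expression denotes $e[\vec a/\vec x]$, but each $a_i$ is written, and counted in the size, only once.

The typing rule for $e \equiv o([\vec x_1]e_1, \ldots, [\vec x_k]e_k)$ has one premise for each argument. This premise is either $\Gamma, \Delta_i \vdash e_i \in \Type$ or $\Gamma, \Delta_i \vdash e_i \in T_i$, where $\Delta_i$ declares the variables $\vec x_i$. Inspection of the rules shows:
\begin{enumerate}
\item[(a)] If $\Gamma$ is a context and the first $i-1$ premises are derivable, then $\Gamma,\Delta_i$ is a context and $T_i$ is a type in this context.
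\item[(b)] Using delayed substitutions, each $T_i$, each type in $\Delta_i$ and the type in the conclusion can be written down in time $\mathcal{O}(|e|)$.
\end{enumerate}

We only consider judgements which are well sorted and well scoped. This can be checked in linear time, and other judgements are not derivable.

\begin{lemma}\label{local}
From a judgement $\Gamma \vdash a \in \sigma$ of size $n$ one can compute in time $\mathcal{O}(n^2)$ a list of $\mathcal{O}(n)$ equations $e \approx e'$, between expressions with delayed substitutions of size $\mathcal{O}(n)$, such that the judgement is derivable in $\T_S$ if and only if all these equations hold.
\end{lemma}

\begin{proof}
Each occurrence of a subexpression comes with a list of declarations, consisting of an initial part of $\Gamma$ followed by the $\Delta_i$ of the operators above it. Define the \emph{natural type} $\tau(t)$ of an occurrence of a term $t$ to be its declared type if $t$ is a variable, and the type in the conclusion of its typing rule otherwise. Let $\Eq(e)$ consist of the equations $\tau(e_i) \approx T_i$, for all occurrences of operators in $e$ and all their term arguments $e_i$.

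We claim that for every derivable context $\Theta$:
\begin{itemize}
\item $\Theta \vdash A \in \Type$ is derivable if and only if $\Eq(A)$ holds;
\item if $\Theta \vdash A \in \Type$ is derivable, then $\Theta \vdash t \in A$ is derivable if and only if $\Eq(t)$ holds and $\tau(t) \approx A$.
\end{itemize}
The proof is by simultaneous induction, on $A$ in the first case and on $t$ in the second. A derivation of $\Theta \vdash t \in A$ ends with the rule for the head of $t$, followed by some conversions. So this judgement is derivable if and only if the premises of that rule are derivable and $\tau(t) \approx A$. Now go through the premises from left to right. By (a), once the first $i-1$ are derivable, the induction hypothesis applies to the $i$th. Hence they are all derivable if and only if $\Eq(t)$ holds. The argument for types is the same, without the conversions.

Apply the claim to the types in $\Gamma$ in order, then to $\sigma$, and then to $a$. This produces at most one equation for each occurrence of a term, and by (b) each can be written down in time $\mathcal{O}(n)$.
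\end{proof}

For the lower bounds we need a reduction in the other direction.

\begin{lemma}\label{refl}
Suppose $\Gamma \vdash s \in A$ and $\Gamma \vdash t \in A$. Then $\Gamma \vdash \op{refl}(A,s) \in s =_A t$ is derivable if and only if $s \approx t$.
\end{lemma}

\begin{proof}
By the claim above, the judgement is derivable if and only if $(s =_A s) \approx (s =_A t)$. No reduction rule applies at the root of a type, so by confluence this is equivalent to $s \approx t$.
\end{proof}

\section{Quadratic type checking}

Throughout this section and the next we assume that $\Pi \notin S$. We first describe one evaluation procedure for all these theories. All our upper bounds will come from analysing it.

\subsection{Evaluation}

An \emph{environment} $\rho$ assigns normal terms to finitely many variables, and is the identity on the others. We define the \emph{value} $\ev{e}\rho$ of an expression with delayed substitutions, in the manner of normalisation by evaluation \cite{bs}.

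Call a reduction rule \emph{selecting} if its right-hand side is $d[\vec b/\vec x]$, where $[\vec x]d$ is an argument of the eliminator, and each $b_i$ is an argument without binders of the eliminator or the constructor. The rules for $\Sigma$, $+$ and $\Id$ are selecting, as is the first rule for $\N$.

\begin{enumerate}
\item[(E1)] We put $\ev{x}\rho = \rho(x)$ and $\ev{e\langle \vec a/\vec x\rangle}\rho = \ev{e}\rho[\vec x \mapsto \ev{\vec a}\rho]$. Abstractions are evaluated one variable at a time, by $\ev{[x]e}\rho = [x']\ev{e}\rho[x \mapsto x']$, where $x'$ has not been used before in the computation.
\end{enumerate}
Now let $e$ begin with an operator $o$. If $o$ is the eliminator of a member of $S$, we first compute the value $v$ of its principal argument.
\begin{enumerate}
\item[(E2)] If $o$ is not such an eliminator, or if $v$ does not begin with a matching constructor, we evaluate the remaining arguments and apply $o$ to the values.
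\item[(E3)] If $v$ matches a selecting rule, we return $\ev{d}\rho[\vec x \mapsto \vec v]$. Here $v_i$ is read off from $v$ if $b_i$ is an argument of the constructor, and is $\ev{b_i}\rho$ otherwise.
\item[(E4)] If $o$ is $\op{wrec}$ and $v \equiv \op{sup}(\blank,\blank,a,f)$, we put $\rho' = \rho[x \mapsto a, g \mapsto f]$ and return $\ev{d}\rho'[r \mapsto \ev{R}\rho']$. Here $R$ is as in \eqref{defR}, with the substitution delayed.
\item[(E5)] If $o$ is $\op{natrec}$ and $v \equiv \op{succ}^k(v_0)$, where $k \geq 1$ and $v_0$ is not a successor, let $u_0$ be the result of (E2) or (E3) with $v_0$ in place of $v$. We put $u_{j+1} = \ev{d}\rho[x \mapsto \op{succ}^j(v_0), r \mapsto u_j]$ and return $u_k$.
\end{enumerate}

\begin{lemma}\label{eval}
For every expression $e$, well typed or not, the computation of $\ev{e}\rho$ terminates, and its result is the normal form of $e[\rho]$.
\end{lemma}

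\begin{proof}
We use induction on $e$. All recursive calls are on proper subexpressions, except for the call on $R$. The $\op{wrec}$ displayed in \eqref{defR} has principal argument $g \cdot y$. Since $\Pi \notin S$, the value of this argument begins with $\op{app}$, so (E2) applies. Evaluating $R$ therefore amounts to a bounded number of steps and a bounded number of calls on $A$, $B$, $P$ and $d$. This proves termination.

Each clause returns a reduct of $e[\rho]$. For (E5) one checks by induction on $j$ that $u_j$ is a reduct of $e[\rho]$ with its principal argument replaced by $\op{succ}^j(v_0)$. Finally, the result is normal, because operators are only applied in (E2), where the arguments are normal and no redex arises at the root.
\end{proof}

By confluence, $e \approx e'$ holds if and only if the values of $e$ and $e'$ in the empty environment are $\alpha$-equivalent.

\subsection{Sharing}

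Values can be exponentially large already for $S = \{\Id\}$. Indeed, an $\op{idrec}$ on $\op{refl}$ acts as a local definition, and one can nest $n$ definitions of the form $x_{i+1} := f \cdot x_i \cdot x_i$.

We therefore store values in an acyclic graph, whose nodes are operators, abstractions and variables. Environments contain pointers, and nothing is ever copied. Each new variable $x'$ in (E1) \emph{belongs} to exactly one abstraction node. In the unfolding of a final result every occurrence of $x'$ lies below that node, because reduction does not create free variables.

It remains to test $\alpha$-equivalence without unfolding. One could adapt the algorithm of \cite{cas}, but we prefer a criterion which can also be checked in small space. It is a variant of the naming scheme of Axelsson and Claessen \cite{ac}. Let $h(\nu)$ be the length of the longest path starting at the node $\nu$. Label operator nodes by their operator, all abstraction nodes by one common symbol, and the free variables of the input by their names. Label a variable belonging to the abstraction node $\nu$ by the number $h(\nu)$.

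\begin{lemma}\label{height}
The values of two expressions in the empty environment are $\alpha$-equivalent if and only if they unfold to the same labelled tree.
\end{lemma}

\begin{proof}
The number $h(\nu)$ is the height of the tree to which $\nu$ unfolds. So the labelled tree depends only on the $\alpha$-equivalence class. Conversely, heights decrease strictly along a path. So the label of a bound occurrence determines which of the abstractions above it is its binder, and the labelled tree determines the $\alpha$-equivalence class.
\end{proof}

\subsection{The quadratic bound}

We can now prove our first main result.

\begin{theorem}\label{quadratic}
Let $S \subseteq \{\Sigma,+,\Id\}$. Then $e \approx e'$ can be decided in linear time, and derivability of $\Gamma \vdash a \in \sigma$ in $\T_S$ can be decided in quadratic time.
\end{theorem}

\begin{proof}
Let $e$ and $e'$ be expressions with delayed substitutions, of total size $m$. Only (E1), (E2) and (E3) are used, and each of these evaluates each immediate subexpression at most once. So every occurrence of a subexpression is evaluated at most once in the whole computation. After renaming the bound variables apart, a single array can therefore serve as the environment. Apart from its recursive calls, each clause takes constant time per argument and bound variable. Hence both values are computed in time $\mathcal{O}(m)$, in a graph with $\mathcal{O}(m)$ nodes and edges.

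The heights, and with them the labels, can be computed in linear time. Whether two nodes in a labelled acyclic graph unfold to the same tree can also be decided in linear time: this is first-order unification without unknowns \cite{pw}. By Lemmas \ref{eval} and \ref{height} this decides $e \approx e'$. The second statement follows from Lemma \ref{local}.
\end{proof}

The conversions which we have kept can carry out any polynomial-time computation.

\begin{proposition}\label{phard}
If ${+} \in S$, then type checking for $\T_S$ is \textup{P}-hard.
\end{proposition}

\begin{proof}
We omit the annotations, which are fixed closed types. In $\N + \N$ put $\top :\equiv \op{inl}(0)$ and $\bot :\equiv \op{inr}(0)$. The term $\op{case}(s,[x]\op{case}(t,[y]\bot,[y]\top),[x]\top)$ computes the \textsc{nand} of $s$ and $t$, and $\op{case}(\op{inl}(s),[y]t,[y]\top)$ reduces to $t[s/y]$. Using the latter to bind one variable for each gate, we turn a Boolean circuit with given inputs, in logarithmic space, into a term which reduces to its value. The circuit value problem is P-complete \cite{ladner}, so the result follows from Lemma \ref{refl}.
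\end{proof}

Objective type theory is meant to be open to extensions, and the same is true here.

\begin{proposition}\label{extensions}
Theorem \ref{quadratic} remains true if we add any of the following:
\begin{enumerate}
\item finitely many operators without reduction rules whose typing rules satisfy \textup{(a)} and \textup{(b)}, such as a witness for function extensionality;
\item empty, unit and Boolean types, and the identity eliminator with a contextual parameter from \cite[Table 3]{bb}, with definitional computation rules;
\item a Tarski universe $(\mathrm{U},\El)$ with a code $\hat c$ for each of the other type formers $c$, and with definitional decoding rules such as $\El(\hat\Pi(a,[x]b)) \to \Pi(\El(a),[x]\El(b))$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case (a) and (b) still hold and the reduction system is still orthogonal. The new rules in item 2 are selecting. In particular, the contextual eliminator applied to $\op{refl}$ reduces to $d[a,\vec q/x,\vec z]$, where $a$ and $\vec q$ are among its arguments. So for the first two items the proof is unchanged.

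For the third, let $e^-$ be obtained from $e$ by deleting every $\El$ and replacing each $\hat c$ by $c$. The result need not be well sorted, but evaluation ignores sorts. It suffices to show that expressions $e_1,e_2$ of the same sort are convertible if and only if $e_1^- \approx e_2^-$. One direction holds because erasure sends decoding steps to identities and all other steps to steps.

For the converse, note that principal arguments are terms and so do not begin with $\El$. Hence every reduction step from $e^-$ lifts to one from $e$, and $e$ reduces to an expression whose erasure is the normal form of $e^-$. We then apply decoding steps as long as possible. Each removes a code and leaves the erasure unchanged. So $e$ has a normal form, whose erasure is the normal form of $e^-$. Finally, erasure is injective on normal expressions of a given sort, by induction. In the position of a term, a type former $c$ must come from $\hat c$. In the position of a type it must come from $c$, since $\El(\hat c(\ldots))$ is not normal, and any other head must come from an $\El$.
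\end{proof}

\section{W-types make type checking PSPACE-complete}

In this section we prove our second main result.

\begin{theorem}\label{pspace}
If $\W \in S$ and $\N,\Pi \notin S$, then type checking for $\T_S$ is \textup{PSPACE}-complete.
\end{theorem}

\subsection{The upper bound}

Clause (E4) evaluates $d$ twice, once directly and once inside $R$, so the graph may now have exponentially many nodes. We show that one can move around in it without storing it.

Let $e$ and $e'$ have total size $m$. Since (E5) is not used, each call makes a bounded number of immediate recursive calls and creates at most two nodes. The stack of calls has height $\mathcal{O}(m)$, because a call on $R$ reaches $A$, $B$, $P$ and $d$ within a bounded number of levels. So each call has an \emph{address} of $\mathcal{O}(m)$ bits, namely its position in the tree of calls. We name each node, including the new variables, by the address of the call creating it and one further bit.

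\begin{lemma}\label{succinct}
Given $e$, $e'$ and the name of a node, one can compute in polynomial time what kind of node it is, its operator if it has one, the names of its children and, for a new variable, the name of the abstraction to which it belongs.
\end{lemma}

\begin{proof}
By an \emph{$R$-call} we mean a call $\ev{R}\rho'$ made in (E4). Such a call returns the $\lambda$-node which it creates itself, so the name of its result is known without running it. Moreover, evaluation never inspects the children of a $\lambda$-node, because $\Pi \notin S$. So if we skip an $R$-call and return a childless $\lambda$-node with the right name, all calls outside it proceed exactly as before.

To find the node created at address $\gamma$, we run the evaluation and skip every $R$-call whose address is not a prefix of $\gamma$. Outside $R$-calls each subexpression is evaluated at most once, which gives $\mathcal{O}(m)$ calls. We enter $\mathcal{O}(m)$ $R$-calls. In each of them $R$ is built from a bounded number of subexpressions of the input, so each contributes $\mathcal{O}(m)$ further calls, not counting those in nested $R$-calls. This makes $\mathcal{O}(m^2)$ calls in total.
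\end{proof}

The graph has $2^{\mathcal{O}(m)}$ nodes, so heights have $\mathcal{O}(m)$ bits. By Lemma \ref{succinct}, whether a path of a given length starts at a given node can be decided in nondeterministic polynomial space, by guessing the path one node at a time. By Savitch's theorem \cite{savitch} it can be decided in polynomial space. So the labels of Lemma \ref{height} can be computed in polynomial space.

Now $e \not\approx e'$ holds if and only if some sequence of directions leads from the two values to nodes with different labels. We guess this sequence, remembering only the current pair of nodes. Using Savitch's theorem once more, conversion is in PSPACE. By Lemma \ref{local}, so is type checking.

\subsection{The lower bound}

We will turn a quantified Boolean formula into a term whose normal form contains a certain variable precisely when the formula is true. The only rule used will be (W).

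Fix any closed type $B$, and put $V :\equiv \W(\N,[x]B)$ and $V' :\equiv \W(V,[x]B)$. Here $\N$ only serves as a base type. We work over the context $\Gamma_0$ consisting of
\[ \ab{mix} \in \N \to \N \to \N, \qquad \ab{use} \in (B \to \N) \to \N, \qquad f \in B \to V, \qquad f' \in B \to V'. \]
Let $\Occ(e)$ be the set of free variables of the normal form of $e$, other than those of $\Gamma_0$. For $s,t \in \N$ and $w \in V$ we define, with bound variables chosen fresh,
\begin{align*}
s * t &:\equiv \ab{mix} \cdot s \cdot t && \in \N, \\
\ab{box}(t) &:\equiv \op{sup}(\N,[x]B,t,f) && \in V, \\
\ab{open}(w) &:\equiv \op{wrec}(\N,[x]B,[z]\N,w,[x,g,r]x) && \in \N, \\
\ab{guard}(w,t) &:\equiv \op{wrec}\big(\N,[x]B,[z]\N,\op{wrec}(\N,[x]B,[z]V,w,[x,g,r]\ab{box}(t)),[x,g,r]0\big) && \in \N.
\end{align*}
Then $\Occ(s * t) = \Occ(s) \cup \Occ(t)$. On a box we have
\[ \ab{open}(\ab{box}(s)) \approx s \qquad\text{and}\qquad \ab{guard}(\ab{box}(s),t) \approx 0, \]
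whereas on a variable $x$ both terms are stuck:
\[ \Occ(\ab{open}(x)) = \{x\} \qquad\text{and}\qquad \Occ(\ab{guard}(x,t)) = \{x\} \cup \Occ(t). \]

Finally, suppose that $M \in \N$ may depend on $x \in V$ and $r \in B \to \N$, and that $t \in \N$ does not. With $g$ fresh, we put
\[ \ab{fork}(t,[x,r]M) :\equiv \op{wrec}\big(V,[x]B,[z]\N,\op{sup}(V,[x]B,\ab{box}(t),f'),[x,g,r]M\big) \in \N. \]
All these terms are well typed already in $\T_\emptyset$.

\begin{lemma}\label{occsubst}
Suppose that $t$ begins with $\op{app}$ or $\lambda$, and that $v$ and $z$ are distinct variables outside $\Gamma_0$. Then $v \in \Occ(e[t/z])$ if and only if either $v \in \Occ(e)$, or both $z \in \Occ(e)$ and $v \in \Occ(t)$.
\end{lemma}

\begin{proof}
As $\Pi \notin S$, the normal form of $t$ also begins with $\op{app}$ or $\lambda$. Substituting it for $z$ in the normal form of $e$ therefore creates no redex, and gives the normal form of $e[t/z]$.
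\end{proof}

The next lemma describes how the instantiated and the generic copy of $M$ interact.

\begin{lemma}\label{fork}
Let $M' :\equiv M[\ab{box}(t)/x]$ and let $v$ be a variable other than $x$ and $r$. Then
\[ v \in \Occ(\ab{fork}(t,[x,r]M)) \iff v \in \Occ(M') \ \text{ or } \ \big(r \in \Occ(M') \text{ and } v \in \Occ(M)\big). \]
\end{lemma}

\begin{proof}
The term reduces to $M'[R'/r]$, where
\[ R' \equiv \lambda\big(B,[y]\N,[y]\op{wrec}(V,[x]B,[z]\N,f' \cdot y,[x,g,r]M)\big). \]
The $\op{wrec}$ in $R'$ is stuck, so $\Occ(R') = \Occ(M) \setminus \{x,r\}$. Now apply Lemma \ref{occsubst}.
\end{proof}

Consider a formula $Q_1 p_1 \cdots Q_n p_n\, \varphi$, where $\varphi$ is a non-empty disjunction of conjunctions of literals. Deciding the truth of such formulas is PSPACE-complete \cite{sm}. Let $L_i$ be the set of literals in $p_1,\ldots,p_i$. For $K \subseteq L_i$, which we think of as a set of false literals, we define a statement $\Phi_i(K)$ by downward induction on $i$. The statement $\Phi_n(K)$ says that some conjunction in $\varphi$ contains no literal from $K$, and
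\[
\Phi_{i-1}(K) \ :\Longleftrightarrow\
\begin{cases}
\Phi_i(K \cup \{p_i\}) \text{ or } \Phi_i(K \cup \{\neg p_i\}) & \text{if } Q_i = \exists, \\
\Phi_i(K \cup \{p_i\}) \text{ and } \Phi_i(K \cup \{\neg p_i\}) & \text{if } Q_i = \forall.
\end{cases}
\]
Then $\Phi_0(\emptyset)$ says that the formula is true. Moreover, each $\Phi_i$ is antitone: if it holds for $K$, then it holds for all subsets of $K$.

Take a variable $x_\ell \in V$ for each literal $\ell$, and variables $z_0,\ldots,z_n \in \N$. We define terms $M_i \in \N$ whose free variables outside $\Gamma_0$ are among $z_i$ and the $x_\ell$ with $\ell \in L_i$. The term $M_n$ is the $*$-product, over all conjunctions $\ell_1 \wedge \cdots \wedge \ell_j$ in $\varphi$, of the terms
\[ \ab{guard}(x_{\ell_1},\ab{guard}(x_{\ell_2},\ldots \ab{guard}(x_{\ell_j},z_n)\ldots)). \]
Given $M_i$, write $p$, $z$, $x$ and $\bar x$ for $p_i$, $z_{i-1}$, $x_{p_i}$ and $x_{\neg p_i}$. With $r$ and $\bar r$ fresh, put
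\begin{align*}
I(s) &:\equiv \ab{fork}\big(z,\ [\bar x,\bar r]\, (\ab{use} \cdot \bar r) * M_i[s * \ab{open}(\bar x)/z_i]\big), \\
M_{i-1} &:\equiv
\begin{cases}
\ab{fork}\big(z,\ [x,r]\, (\ab{use} \cdot r) * I(\ab{open}(x))\big) & \text{if } Q_i = \exists, \\
\ab{fork}\big(0,\ [x,r]\, I(\ab{use} \cdot r)\big) & \text{if } Q_i = \forall.
\end{cases}
\end{align*}
Each step uses $M_i$ once and substitutes a term of bounded size for $z_i$. For $i<n$ this variable occurs at most twice in $M_i$. So $M_0$ has linear size and can be computed in polynomial time.

For $K \subseteq L_i$, let $M_i^K$ be obtained from $M_i$ by substituting $\ab{box}(0)$ for all $x_\ell$ with $\ell \in K$. The variables $x_\ell$ with $\ell \in L_i$ occur in $M_i$ only as first arguments of guards. So substituting any other boxes for them gives a term convertible to $M_i^K$.

\begin{lemma}\label{qbf}
For all $i$ and all $K \subseteq L_i$, we have $z_i \in \Occ(M_i^K)$ if and only if $\Phi_i(K)$.
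\end{lemma}

\begin{proof}
For $i = n$ this holds because a nest of guards retains $z_n$ precisely when none of its variables has been replaced by a box. We assume the statement for $i$ and prove it for $i-1$.

For $J \subseteq L_{i-1} \cup \{p\}$, let $I^J(s)$ be defined like $I(s)$, with $M_i^J$ in place of $M_i$. We claim that if $v$ is $z$ or $r$, and $s$ does not contain $\bar x$ or $\bar r$, then
\begin{equation}\label{inner}
v \in \Occ(I^J(s)) \iff \big(v \in \Occ(s) \text{ and } \Phi_i(J)\big) \text{ or } \big(v \equiv z \text{ and } \Phi_i(J \cup \{\neg p\})\big).
\end{equation}
Indeed, the body of this fork and its instance at $\bar x := \ab{box}(z)$ are, up to conversion,
\[ (\ab{use} \cdot \bar r) * M_i^J[s * \ab{open}(\bar x)/z_i] \qquad\text{and}\qquad (\ab{use} \cdot \bar r) * M_i^{J \cup \{\neg p\}}[s * z/z_i]. \]
The instance retains $\bar r$. So by Lemma \ref{fork} the fork retains $v$ if and only if one of these two terms does. Since $v$ is not free in $M_i$, Lemma \ref{occsubst} and the induction hypothesis tell us when this happens. The body retains $v$ if and only if $\Phi_i(J)$ and $v \in \Occ(s)$. The instance retains $v$ if and only if $\Phi_i(J \cup \{\neg p\})$ and $v \in \Occ(s) \cup \{z\}$. As $\Phi_i$ is antitone, this proves \eqref{inner}.

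Now let $K \subseteq L_{i-1}$, and abbreviate
\[ \alpha := \Phi_i(K \cup \{p\}), \qquad \bar\alpha := \Phi_i(K \cup \{\neg p\}), \qquad \delta := \Phi_i(K \cup \{p,\neg p\}). \]
Note that $\delta$ implies both $\alpha$ and $\bar\alpha$. We apply Lemma \ref{fork} to the outer fork in $M_{i-1}^K$.

\emph{Existential case.} Here $M \equiv (\ab{use} \cdot r) * I^K(\ab{open}(x))$ and $M' \approx (\ab{use} \cdot r) * I^{K \cup \{p\}}(z)$. So $r \in \Occ(M')$, and \eqref{inner} gives
\[ z \in \Occ(M') \iff \alpha \vee \delta, \qquad z \in \Occ(M) \iff \bar\alpha. \]
Hence $z \in \Occ(M_{i-1}^K)$ is equivalent to $\alpha \vee \delta \vee \bar\alpha$, and so to $\alpha \vee \bar\alpha$.

\emph{Universal case.} Here $M \equiv I^K(\ab{use} \cdot r)$ and $M' \equiv I^{K \cup \{p\}}(\ab{use} \cdot r)$. Now \eqref{inner} gives
\[ z \in \Occ(M') \iff \delta, \qquad r \in \Occ(M') \iff \alpha, \qquad z \in \Occ(M) \iff \bar\alpha. \]
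Hence $z \in \Occ(M_{i-1}^K)$ is equivalent to $\delta \vee (\alpha \wedge \bar\alpha)$, and so to $\alpha \wedge \bar\alpha$.

In both cases we have obtained $\Phi_{i-1}(K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pspace}]
The upper bound was shown above. For the lower bound, consider the judgement
\[ \Gamma_0,\ z_0 \in \N,\ z' \in \N \ \vdash\ \op{refl}(\N,M_0) \in M_0 =_\N M_0[z'/z_0]. \]
By Lemma \ref{refl} it is derivable if and only if $M_0 \approx M_0[z'/z_0]$. Renaming a variable commutes with normalisation, so this holds if and only if $z_0 \notin \Occ(M_0)$. By Lemma \ref{qbf} this means that the formula is false. Since PSPACE is closed under complements, type checking is PSPACE-hard.
\end{proof}

\section{Natural numbers and functions}

We turn to the last two items of Theorem \ref{main}. Following Schmitz \cite{schmitz}, put
\[ F_0(x) = x+1, \qquad F_{k+1}(x) = F_k^{\,x+1}(x), \qquad F_\omega(x) = F_{x+1}(x). \]
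The class Ackermann consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive function $p$. Problems which are hard for this class are not primitive recursive.

\begin{theorem}\label{ackermann}
If $\N \in S$ and $\Pi \notin S$, then type checking for $\T_S$ is \textup{Ackermann}-complete.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We evaluate expressions of size $m$ in the graph representation. Let $C$ be a sufficiently large constant and start the clock at $m + C$, so that the current time always bounds the size of the graph and of the environment. Suppose that $i \geq 2$, and that every call on an expression of depth less than $j$ which starts at time $t$ ends by time $F_i(t)$. Put $H(t) = F_i(Ct)$. This bounds such a call together with the bookkeeping preceding it.

Consider a call on an expression of depth $j$ which starts at time $t$. It has evaluated its principal argument, if any, by time $H(t)$. So the number $k$ in (E5) is at most $H(t)$. Every other clause makes a bounded number of calls on proper subexpressions; for (E4) we saw this in the proof of Lemma \ref{eval}. Hence the call ends by time $H^{H(t)+C}(t)$. For $t \geq C$ we have $H(t) \leq F_i(F_i(t)) \leq F_{i+1}(t)$, and therefore
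\[ H^{H(t)+C}(t) \leq F_{i+2}(F_{i+1}(t)+C) \leq F_{i+3}(t). \]
By induction on the depth, evaluation takes time $F_{\mathcal{O}(m)}(\mathcal{O}(m)) \leq F_\omega(\mathcal{O}(m))$. The values can be compared in time linear in the size of the graph, and Lemma \ref{local} completes the argument.

\emph{Lower bound.} Write $\underline{k}$ for $\op{succ}^k(0)$. Every primitive recursive function $\chi$ is represented by a term $\vec x \in \N \vdash t_\chi \in \N$, in the sense that on numerals $t_\chi$ reduces to the correct numeral. Composition is given by substitution and primitive recursion by $\op{natrec}$ with constant motive $\N$, so no function types are needed. In particular, the functions $F_k$ are represented by
\[ A_0 :\equiv \op{succ}(x), \qquad A_{k+1} :\equiv \op{natrec}([z]\N,\op{succ}(x),x,[y,r]A_k[r/x]). \]
Suppose that a machine decides some problem in time $F_\omega(p(n))$. Let $\chi(u,t)$ be $1$ if it accepts the input coded by $u$ within $t$ steps, and $0$ otherwise. This function is primitive recursive. Given an input of length $n$ with code $u$, put $q = p(n)$. The closed term
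\[ t_\chi[\,\underline{u},\, A_{q+1}[\underline{q}/x]\,/\,x_1,x_2] \]
depends primitive recursively on the input. It reduces to $\underline 1$ if the input is accepted and to $\underline 0$ if it is not. Now apply confluence and Lemma \ref{refl}.
\end{proof}

It follows that there is no primitive recursive reduction from type checking for $\T_{\{\N\}}$ to type checking for $\T_{\{\Sigma,+,\Id,\W\}}$. In this sense definitional W-types cannot simulate definitional natural numbers in the absence of $\beta$.

\begin{proof}[Proof of Theorem \ref{main}]
The first three items are Theorem \ref{quadratic}, Proposition \ref{phard} and Theorems \ref{pspace} and \ref{ackermann}. For the fourth we use Statman's theorem \cite{statman} in the form stated in \cite[Theorem 1.1 and Section 1.3]{nguyen}: $\beta$-convertibility of Church-style simply typed $\lambda$-terms of the same type is Tower-hard under elementary reductions. Interpret the base type as $\N$, and annotate each abstraction and application with its domain and codomain. This translation is injective and the annotations contain no terms. So if $\Pi \in S$, the reducts of the translation of a term are precisely the translations of its $\beta$-reducts. By confluence the translation preserves and reflects convertibility, and Lemma \ref{refl} applies. The final statement follows because the four cases are exhaustive, and problems hard for Tower or Ackermann are not elementary.
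\end{proof}

\section{Directions for future research}

We have seen that quadratic type checking is compatible with the usual computation rules for identity types, $\Sigma$-types and sums. Among the six type formers considered here this cannot be improved upon, unless $\mathrm{P} = \mathrm{PSPACE}$. Several questions remain.

First of all, we have not considered $\eta$-rules. These call for a typed equality judgement, and one would like to know whether the $\eta$-rules for functions, pairs and the unit type can be added to $\T_{\{\Sigma,+,\Id\}}$ at polynomial cost.

Secondly, we have given no upper bounds when $\Pi \in S$, and we do not know whether the exponent in Theorem \ref{quadratic} is optimal for non-empty $S$.

Finally, a practical system needs definitions. Local definitions without parameters are given by a selecting rule, so they fall under our argument, provided the body is type checked with the defined variable left opaque. A definition with parameters has a body which is instantiated many times, and Section 4 shows that two instantiations can already be expensive. It would be useful to find a discipline for unfolding such definitions which keeps type checking polynomial.

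\appendix

\section{Typing rules}

The empty list is a context, and a context may be extended by declaring a fresh variable of a type in that context. If $\Gamma$ is a context containing $x \in \sigma$, then $\Gamma \vdash x \in \sigma$.

Each row of Table \ref{rules} is a rule. The ambient context $\Gamma$ and the premise $\vdash \Gamma\ \mathrm{Ctxt}$ are omitted. In each block $D$ stands for the type formed in its first row. There is one premise for every argument, in the order of the arguments (in $a =_A b$ the argument $A$ comes first). The following premises are not displayed:
\[ A \in \Type, \qquad C \in \Type, \qquad x \in A \vdash B \in \Type, \qquad z \in D \vdash P \in \Type, \qquad w \in D. \]
They belong to the arguments $A$, $C$, $[x]B$, $[z]P$ and $w$, respectively. The principal argument of an eliminator is always $w$.

\begin{table}[ht]
\caption{Formation, introduction and elimination rules}\label{rules}
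\small
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
\text{Expression} & \text{Further premises} & \text{Belongs to} \\ \hline
\Pi(A,[x]B) & & \Type \\
\lambda(A,[x]B,[x]t) & x \in A \vdash t \in B & D \\
\op{app}(A,[x]B,w,a) & a \in A & B[a/x] \\ \hline
\Sigma(A,[x]B) & & \Type \\
\op{pair}(A,[x]B,a,b) & a \in A; \quad b \in B[a/x] & D \\
\op{split}(A,[x]B,[z]P,w,[x,y]d) & x \in A, y \in B \vdash d \in P[\op{pair}(A,[x]B,x,y)/z] & P[w/z] \\ \hline
A + C & & \Type \\
\op{inl}(A,C,a) & a \in A & D \\
\op{inr}(A,C,c) & c \in C & D \\
\op{case}(A,C,[z]P,w,[x]d,[y]d') & x \in A \vdash d \in P[\op{inl}(A,C,x)/z]; & P[w/z] \\
& y \in C \vdash d' \in P[\op{inr}(A,C,y)/z] & \\ \hline
a =_A b & a \in A; \quad b \in A & \Type \\
\op{refl}(A,a) & a \in A & a =_A a \\
\op{idrec}(A,[x,y,u]Q,a,b,w,[x]d) & x \in A, y \in A, u \in x =_A y \vdash Q \in \Type; & Q[a,b,w/x,y,u] \\
& a \in A; \quad b \in A; & \\
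& x \in A \vdash d \in Q[x,x,\op{refl}(A,x)/x,y,u] & \\ \hline
\N & & \Type \\
0 & & D \\
\op{succ}(a) & a \in \N & D \\
\op{natrec}([z]P,w,c,[x,r]d) & c \in P[0/z]; & P[w/z] \\
& x \in \N, r \in P[x/z] \vdash d \in P[\op{succ}(x)/z] & \\ \hline
\W(A,[x]B) & & \Type \\
\op{sup}(A,[x]B,a,f) & a \in A; \quad f \in B[a/x] \to D & D \\
\op{wrec}(A,[x]B,[z]P,w,[x,g,r]d) & x \in A, g \in B \to D, r \in \Pi(B,[y]P[g \cdot y/z]) & P[w/z] \\
& \qquad \vdash d \in P[\op{sup}(A,[x]B,x,g)/z] &
\end{array}
\]
\end{table}

Finally, for each of the eight reduction rules in Section 2 there is an operator witnessing it propositionally, whether or not its type former lies in $S$. Its arguments are the data needed to write down a redex $l$ in which the constructor and the eliminator carry the same annotations, with the corresponding premises from the table. Its type is $l =_T l'$, where $T$ is the type which the table assigns to $l$, and $l'$ is the contractum of $l$. For $\Pi$ and $\Id$ these are the operators $\op{betaconv}$ and $\op{idconv}$ of \cite{bb}.

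\end{document}
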